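# On the loss of information in nonparametric regression with negatively super-additive dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether negatively super-additive dependent (NSD) noise can be harder than independent noise with the same marginal density. When the Fisher information is finite and the noise is stationary, this happens exactly when the density is not log-concave. The least Fisher information per observation of a large NSD sample is the antitonic information, previously known as a bound for convex M-estimators. It determines the exact worst-case minimax risk over the Besov balls $B^s_{2,q}$, and a block thresholding estimator attains this bound without knowing the marginal or the dependence. For irregular densities, NSD can also change the rate.

## 1. Introduction

Consider the observations
$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
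where $g$ is an unknown function on $[0,1]$ and the errors have a common density $f$ and distribution function $F$.

For independent errors this model is well understood. Block thresholding gives the optimal rates (Hall et al., 1999; Cai, 1999). The exact constant of Pinsker (1980) extends to regular non-Gaussian errors when the variance is replaced by the inverse Fisher information of $f$ (Golubev, 1991; Efromovich, 1996). We study errors that are negatively dependent in the sense of Hu (2000).

**Definition 1.1.** A function $\phi$ on $\mathbb R^m$ is *super-additive* (or supermodular) if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$.

**Definition 1.2.** Let $X^*$ have independent coordinates and the same marginals as a random vector $X$. Then $X$ is *NSD* if $E\phi(X)\le E\phi(X^*)$ for every super-additive $\phi$ for which both sides exist. A sequence is NSD if its finite subvectors are.

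This class contains the negatively associated vectors (Christofides and Vaggelatou, 2004). Yu et al. (2019) studied wavelet thresholding in (1.1) with NSD noise and gave upper bounds of the same order as for independent noise. Like the other results for this model that we know, these give neither constants nor lower bounds. They suggest that negative dependence costs nothing. So does the Gaussian case, where it is positive dependence that destroys information about a common mean (Shaked and Tong, 1992).

We show that negative dependence does have a cost, and we determine it. The answer involves the *antitonic information* of Feng et al. (2024), who proved that its inverse is the least asymptotic variance of a convex M-estimator from independent data. There the gap to the Fisher information is the price of restricting the estimator. Under the least favourable NSD noise, every estimator pays this price, even one that knows the joint law of the errors. The main step is to construct that noise.

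Section 2 states the results and Section 3 evaluates the loss in two examples. The lemmas are in Section 4 and the theorems are proved in Section 5.

## 2. Main results

### 2.1. Background

Let $I=\int f'^2/f$, with $I=\infty$ if $f$ has no absolutely continuous version. If $I<\infty$, the function $J=f\circ F^{-1}$ satisfies $J(u)=\int_0^u(f'/f)\circ F^{-1}$. Hence $J\in H_0^1(0,1)$ and $I=\int_0^1J'^2$. With $\hat J$ the least concave majorant of $J$, the antitonic information is
$$I_*=\int_0^1\hat J'^2 .$$
For a density $p\in W^{1,1}(\mathbb R^m)$, the Fisher information for a common shift of all coordinates is
$$\mathcal I(p)=\int\Big(\sum_i\partial_ip\Big)^2\Big/p .$$

Write $\mathcal N_m(f)$ for the NSD laws on $\mathbb R^m$ with all marginals $f$. Write $\mathcal S(f)$ for the laws of strictly stationary NSD sequences with marginal $f$, and $P_0$ for the independent one.

Let $\{1,\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be the periodized orthonormal basis generated by a compactly supported $C^1$ wavelet. Fix $s>1/2$, $1\le q\le\infty$ and $M>0$. The Besov ball $B=B^s_{2,q}(M)$ consists of the functions $g=\alpha+\sum\beta_{jk}\psi_{jk}$ with
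$$|\alpha|\le M,\qquad \|(2^{js}b_j)_j\|_{\ell^q}\le M,$$
where $b_j$ is the Euclidean norm of $\beta_j=(\beta_{jk})_k$. The Pinsker bound for $B$ is
$$\mathcal R(v)=\sup_{g\in B}\sum_{j\ge0}\frac{b_j^2\,2^jv}{b_j^2+2^jv},\qquad\mathcal R(0)=0.\tag{2.1}$$
The $j$th term is at most $\min(2^jv,M^22^{-2js})$. It follows easily that $\mathcal R(v)\asymp v^{2s/(2s+1)}$ for $v\le1$. Also $\mathcal R(v)\le\mathcal R(cv)\le c\mathcal R(v)$ for $c\ge1$. We put
$$N=n^{1/(2s+1)},\qquad r_n=N/n=n^{-2s/(2s+1)}.$$

We now define the estimator. It combines binning (Brown et al., 2008), one-step corrections (Stone, 1975), the variance estimator of Rice (1984) and the block rule of Cai (1999).

Let $\mathcal H$ be the space of smooth functions with compactly supported derivative, normed by
$$\|h\|_*=\|h\|_\infty+\|h'\|_1+\|h''\|_1+\|h''\|_\infty .$$
Fix a dense sequence $h_1=0,h_2,\dots$ in $\mathcal H$. By inserting zeros, we may assume $\|h_\nu\|_*\le\nu$.

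Let $n$ be a power of two, $T=2^{\lfloor(\log_2n)/2\rfloor}$ and $\ell=n/T$. The bin $\Delta_t=\{i:(t-1)\ell<i\le t\ell\}$ corresponds to the cell $[(t-1)/T,t/T]$. Let $Z_t$ solve $\sum_{i\in\Delta_t}\arctan(Y_i-Z_t)=0$, and set
$$Z_t^\nu=Z_t+\frac1\ell\sum_{i\in\Delta_t}h_\nu(Y_i-Z_t),\qquad \hat v=\frac1{2T^2}\sum_{t<T}(Z_{t+1}-Z_t)^2 .$$
Regard $Z^\nu$ as a step function on $[0,1]$, and let $y_j^\nu=(\langle Z^\nu,\psi_{jk}\rangle)_k$. Let $y_j$ be a shortest vector among $y_j^\nu$, $\nu\le\log n$, and put
$$\hat b_j^2=\min\big\{(\|y_j^1\|^2-2^j\hat v)_+,\ M^22^{-2js}\big\}.$$
The estimator is $\hat g=\bar Y+\sum\hat\beta_{jk}\psi_{jk}$, where
$$\hat\beta_j=\begin{cases}y_j^1,&2^j\le N/\log n,\\ \min\{1,\hat b_j^2/\|y_j\|^2\}\,y_j,&N/\log n<2^j\le N\log n,\\ 0,&2^j>N\log n.\end{cases}\tag{2.2}$$
Throughout, $c$ and $C$ are positive constants that do not depend on the sample size or on $g\in B$.

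### 2.2. Main theorems

**Theorem 2.1.** *Let $I<\infty$. Every density $p\in W^{1,1}$ in $\mathcal N_m(f)$ satisfies $\mathcal I(p)\ge mI_*$. Conversely, for every $\delta>0$ and all large $m$ there is a smooth, symmetric, strictly positive function $c_m$ on $[0,1]^m$ such that*
$$p_m(x)=c_m(F(x_1),\dots,F(x_m))\prod_if(x_i)$$
*belongs to $\mathcal N_m(f)$ and satisfies $\mathcal I(p_m)\le m(I_*+\delta)$.*

For $P\in\mathcal S(f)$, define
$$\tau(P)=\inf\Big\{\sum_{d\in\mathbb Z}\mathrm{Cov}(h(\varepsilon_0),h(\varepsilon_d)):h\in\mathcal H,\ Eh'(\varepsilon_0)=1\Big\}.$$
The series converges absolutely by Lemma 4.3.

**Theorem 2.2.** *Let $f$ have mean zero and finite variance. For every $P\in\mathcal S(f)$, the estimator (2.2) satisfies*
$$\sup_{g\in B}E\|\hat g-g\|_2^2\le\mathcal R(\tau(P)/n)+o(r_n).$$
*Moreover $\tau(P)\le1/I_*$ if $I<\infty$, and always $\tau(P_0)\le1/I$.*

Let $R_n(P)=\inf_{\tilde g}\sup_{g\in B}E\|\tilde g-g\|_2^2$, where the infimum is over all estimators, including those that use $P$.

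**Theorem 2.3.** *Let $f$ have mean zero, finite variance and $I<\infty$. Then $R_n(P_0)\sim\mathcal R(1/(nI))$, whereas*
$$\sup_{P\in\mathcal S(f)}\liminf_{n\to\infty}\frac{R_n(P)}{\mathcal R(1/(nI_*))}=\sup_{P\in\mathcal S(f)}\limsup_{n\to\infty}\frac{R_n(P)}{\mathcal R(1/(nI_*))}=1.\tag{2.3}$$
*There exists $P\in\mathcal S(f)$ with $\liminf R_n(P)/R_n(P_0)>1$ if and only if $f$ is not log-concave.*

**Remark 2.1.** In the worst case, $n$ NSD observations are thus worth $nI_*/I$ independent ones. The laws that approach the supremum have zero covariances beyond a finite lag, so they satisfy the covariance condition (2.6) of Yu et al. (2019).

The last theorem allows the noise law to be unknown and to vary with $n$. It requires no continuity of $f$.

**Theorem 2.4.** *Suppose that $f(x)\le Kf(y)$ whenever $|x-y|\le1$. Then, for large $n$,*
$$\inf_{\tilde g}\ \sup_{P\in\mathcal N_n(f)}\ \sup_{g\in B}E\|\tilde g-g\|_2^2\ge c\,r_n .$$

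**Remark 2.2.** Take $f(x)\propto e^{-|x|}(1+1_{\{|x|<1\}})$. Here $I=\infty$, so the risk under independent noise is $o(r_n)$ by Theorem 2.2. Theorem 2.4 shows that NSD removes this gain in rate.

**Remark 2.3.** The estimator adapts to $f$ and to the dependence, but it uses $s$ and $M$. The remainder in Theorem 2.2 is not claimed to be uniform in $P$. We do not know whether $p_m$ can be chosen negatively associated.

## 3. Numerical study

The loss factor $I/I_*$ can be computed exactly in the following examples, so no simulation is needed.

First let $f(x)=\frac14(e^{-|x-\mu|}+e^{-|x+\mu|})$. Then $\hat J(u)=\min\{u,1-u,(1+e^{-2\mu})/4\}$, and
$$I_*=\tfrac12(1+e^{-2\mu}),\qquad I=1-e^{-\mu}\arctan(\sinh\mu).$$

| $\mu$ | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $I$ | 1 | 0.709 | 0.682 | 0.824 | 0.972 |
| $I_*$ | 1 | 0.684 | 0.568 | 0.509 | 0.500 |
| $I/I_*$ | 1 | 1.04 | 1.20 | 1.62 | 1.94 |

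Next let $f(x)=(2/k)\sin^2(\pi(x+k/2))$ on $[-k/2,k/2]$, which consists of $k$ equal log-concave bumps. The majorant $\hat J$ follows $J$ on the two outer half-bumps and is constant between them. Hence $I=4\pi^2$ and $I_*=4\pi^2/k$. The loss factor can therefore be arbitrarily large, even for bounded noise.

## 4. Some lemmas

**Lemma 4.1** (Hu, 2000). *NSD is preserved by taking subvectors, by coordinatewise nondecreasing maps, by $X\mapsto-X$, and by concatenating independent vectors. Nondecreasing functions of two distinct coordinates of an NSD vector have nonpositive covariance.*

By Definition 1.2, a mixture of NSD laws with the same marginals is also NSD.

**Lemma 4.2** (Feng et al., 2024, Lemma 1, Theorem 2 and (18)). *Let $I<\infty$. Then $f=J\circ F$. The function $\hat J'\circ F$ has mean zero and is the $L^2(F)$ projection of $f'/f$ onto the cone of nonincreasing functions. Moreover $0<I_*\le I$, with $I_*=I$ if and only if $f$ is log-concave.*

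The projection property gives $\int J'\hat J'=I_*$. By truncation and smoothing, $-\hat J'\circ F$ is an $L^2(F)$ limit of nondecreasing functions $h\in\mathcal H$. Along such a sequence,
$$Eh'(\varepsilon_0)=-\int hf'\to I_*,\qquad\mathrm{Var}\,h(\varepsilon_0)\to I_* .\tag{4.1}$$

**Lemma 4.3.** *Let $P\in\mathcal S(f)$, let $k$ have total variation at most one, and put $\xi_i=k(\varepsilon_i)-Ek(\varepsilon_i)$. Then, for all real $a_1,\dots,a_n$,*
$$E\exp\sum a_i\xi_i\le\exp\Big(\frac12\sum a_i^2\Big),\qquad\sum_{d\in\mathbb Z}|\mathrm{Cov}(\xi_0,\xi_d)|\le1 .$$

**Proof.** Write $a_i\xi_i=u_i(\varepsilon_i)-v_i(\varepsilon_i)$, with $u_i,v_i$ centred, nondecreasing and of oscillation at most $|a_i|$. The functions $\exp(2\sum u_i(x_i))$ and $\exp(-2\sum v_i(x_i))$ are super-additive. The Cauchy–Schwarz inequality and Hoeffding's lemma give the first bound.

Let $k=k_1-k_2$ be the Jordan decomposition and put $k_0=k_1+k_2$. For $d\ne0$, Lemma 4.1 gives
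$$|\mathrm{Cov}(\xi_0,\xi_d)|\le-\mathrm{Cov}(k_0(\varepsilon_0),k_0(\varepsilon_d)).$$
Since partial sums have nonnegative variance, the right sides sum to at most $\mathrm{Var}\,k_0(\varepsilon_0)\le1/4$. Also $\mathrm{Var}\,\xi_0\le1/4$. ∎

The next lemma contains the idea of Theorem 2.1. Suppose that a shift acts on the first coordinate of a positively correlated Gaussian pair. The second coordinate then adds information by serving as a control variate. Making the pair independent removes this gain and lowers the expectation of every super-additive function. We need a compactly supported version of this operation.

**Lemma 4.4.** *Let $\gamma$ be the $N(0,G^{-1})$ density on $\mathbb R^2$, where $G_{12}<0$. For every $\delta>0$ there is a nonnegative $w\in C_c^\infty(\mathbb R^2)$ such that $\rho=\gamma-\partial_1\partial_2(\gamma w)$ satisfies*
$$\inf\rho/\gamma>0,\qquad\mathcal J(\rho):=\int(\partial_1\rho)^2/\rho<1/(G^{-1})_{11}+\delta .$$

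**Proof.** Take $\kappa_0\in C_c^\infty(\mathbb R)$ with values in $[0,1]$, equal to one near zero. For $R>1$, put
$$\kappa(x)=(1-1/R)\kappa_0(x/R)^2,\qquad\pi(z)=\gamma(z)\kappa(z_1)\kappa(z_2).$$
Let $\pi_1,\pi_2$ be the marginals of $\pi$, and let $\tilde\pi=\pi_1\otimes\pi_2/\int\pi$. Define $w$ by
$$\gamma(z)w(z)=\int_{-\infty}^{z_1}\int_{-\infty}^{z_2}(\pi-\tilde\pi).$$
Since $\pi$ and $\tilde\pi$ have equal marginals, $w\in C_c^\infty$. In terms of the $\pi$-masses of the four quadrants at $z$, the right side equals $(\pi_{--}\pi_{++}-\pi_{-+}\pi_{+-})/\int\pi$. This is nonnegative, because $G_{12}<0$ implies
$$\pi(x,y)\pi(x',y')\ge\pi(x,y')\pi(x',y)\qquad(x<x',\ y<y').$$

We have $\rho=(\gamma-\pi)+\tilde\pi$ and $\gamma-\pi\ge\gamma/R$, which gives the first assertion. By the Cauchy–Schwarz inequality, $\mathcal J(\rho)\le\mathcal J(\gamma-\pi)+\mathcal J(\tilde\pi)$. As $R\to\infty$,
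$$\mathcal J(\gamma-\pi)\le2\int(1-\kappa\otimes\kappa)(\partial_1\gamma)^2/\gamma+2R\|\kappa'\|_\infty^2\to0 .$$
Next, $\mathcal J(\tilde\pi)=\int\pi_1'^2/\pi_1$. Since $\kappa'^2\le C\kappa$,
$$\pi_1'^2/\pi_1\le\int(\partial_1\pi)^2/\pi\,dz_2\le C\int(1+|z|^2)\gamma\,dz_2 .$$
By dominated convergence, $\mathcal J(\tilde\pi)$ tends to the Fisher information of the first marginal of $\gamma$, which is $1/(G^{-1})_{11}$. ∎

For the next two lemmas, assume the conditions of Theorem 2.2 and take $n$ large. Fix $s_1$ with $2s/(2s+1)<s_1<\min(s,1)$, and note that $s_1>1/2$. Choose $\mu$ so that $e_i=\varepsilon_i-\mu$ satisfies $E\arctan e_i=0$. Put
$$\xi_i^\nu=h_\nu(e_i)-Eh_\nu(e_0)+\big(1-Eh_\nu'(e_0)\big)\frac{\arctan e_i}{E(1+e_0^2)^{-1}}.\tag{4.2}$$
This is a function of $\varepsilon_i$ with total variation at most $C\nu$, and it is increasing when $\nu=1$. Let $\bar\xi_t^\nu$ be its average over $\Delta_t$. Let $g_t$ and $\omega_t$ be the mean and the oscillation of $g$ on cell $t$.

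**Lemma 4.5.** *Uniformly over $g\in B$, we have $T^{-1}\sum_t\omega_t^2\le Cn^{-s_1}$. Moreover, there are constants $c_\nu$ such that*
$$Z_t^\nu=g_t+c_\nu+\bar\xi_t^\nu+\varrho_t^\nu,\qquad T^{-1}\sum_tE(\varrho_t^\nu)^2\le C\nu^2n^{-s_1}.$$

**Proof.** Consider the root mean square of the cell oscillations of $\sum_k\beta_{jk}\psi_{jk}$. It is at most $Cb_j2^j/T$ for $2^j\le T$, by the bound on $\psi_{jk}'$. It is at most $Cb_j(2^j/T)^{1/2}$ for $2^j>T$, by the bound on $\psi_{jk}$. Both bounds are at most $C2^{-js}(2^j/T)^{s_1}$. Summing over $j$ proves the first claim.

Fix a bin, denote averages over it by a bar, and let $\hat\mu$ solve $\overline{\arctan(e-\hat\mu)}=0$. For $x>0$ we have $E\arctan(e_0-x)\le-c\min(x,1)$. Lemma 4.3 therefore gives
$$P(\hat\mu>x)\le\exp(-c\ell\min(x,1)^2).$$
Also, $\hat\mu>x$ forces at least $\ell/3$ of the $e_i$ to exceed $x-1$. Indicators of upper orthants are super-additive, so for $x$ larger than some constant,
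$$P(\hat\mu>x)\le2^\ell P(e_0>x-1)^{\ell/3}\le x^{-\ell/3}.$$
The lower tail is treated in the same way. Hence $E\hat\mu^4\le C\ell^{-2}$.

For $k=\arctan$ or $k=h_\nu$, Taylor's formula gives
$$\big|\overline{k(e-\hat\mu)}-\overline{k(e)}+\hat\mu Ek'(e_0)\big|\le|\hat\mu|\,\big|\overline{k'(e)}-Ek'(e_0)\big|+\|k''\|_\infty\hat\mu^2 .$$
By Lemma 4.3 applied to $k'$, the right side has $L^2$ norm at most $C\|k\|_*/\ell$. Monotonicity gives $|Z_t-g_t-\mu-\hat\mu|\le\omega_t$. Consequently
$$Z_t^\nu=g_t+\mu+\hat\mu+\overline{h_\nu(e-\hat\mu)}+O(\nu\omega_t).$$
Substituting the two Taylor expansions, with $c_\nu=\mu+Eh_\nu(e_0)$, yields $E(\varrho_t^\nu)^2\le C\nu^2(\omega_t^2+\ell^{-2})$. ∎

Call a sequence of symmetric $n\times n$ matrices $W$ *admissible* if:

- the entries $W_{ii'}$ are uniformly bounded and depend only on the bins of $i$ and $i'$;
- each row has at most $n^{1-c}$ nonzero entries;
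- $n^{-1}\operatorname{tr}W\to1$.

Write $Q_W(x)=n^{-1}x^\top Wx$. The following law of large numbers needs no mixing condition. Its proof adds a compensating function, in the spirit of Newman (1980).

**Lemma 4.6.** *If $W$ and $W'$ are admissible, then $E|Q_W(\xi^1)-Q_{W'}(\xi^1)|\to0$. For each fixed $\nu$,*
$$EQ_W(\xi^\nu)\to\tau_\nu:=\sum_d\mathrm{Cov}(\xi_0^\nu,\xi_d^\nu).$$

**Proof.** Write $\xi=\xi^1$, which is bounded, centred and NSD. First consider any symmetric $W$ with zero diagonal, entries in $[0,1]$, and at most $L$ nonzero entries in each row. Define
$$U_0=n^{-1/2}\sum_ix_i,\qquad U_i=U_0+L^{-1/2}(Wx)_i,\qquad\Psi=\sum_{i=0}^n\cosh U_i .$$
The coefficient vector of each of these linear forms has entries at least $n^{-1/2}$ and norm at most $2$. Hence $\partial_i\partial_{i'}\Psi\ge\Psi/n$, and $E\Psi(\xi^*)\le Cn$ for the independent version $\xi^*$.

The inequality $y^2\le C\log^2n+n^{-1}\cosh y$ gives $(Wx)_i^2\le CL(\log^2n+\Psi/n)$. The function $(Q_W)_+^2$ has a locally Lipschitz gradient, and almost everywhere
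$$\partial_i\partial_{i'}(Q_W)_+^2\ge-8n^{-2}|(Wx)_i(Wx)_{i'}|\ge-C_1Ln^{-2}(\log^2n+\Psi/n).$$
It follows that
$$(Q_W)_+^2+C_1(L/n)\big(U_0^2\log^2n+\Psi/n\big)$$
is super-additive. Since $EQ_W(\xi^*)^2\le CL/n$, we obtain $EQ_W(\xi)_+^2\le C(L/n)\log^2n$. Using $|Q|=2Q_+-Q$ gives
$$E|Q_W(\xi)|\le C\sqrt{L/n}\,\log n+|EQ_W(\xi)|.\tag{4.3}$$

Now let $W$ be admissible and fix an integer $u\ge1$. Apply (4.3) separately to the positive and the negative entries with $|i-i'|>u$. These entries contribute at most $C\sum_{|d|>u}|\mathrm{Cov}(\xi_0,\xi_d)|+o(1)$ in $L^1$. The remaining entries contribute
$$\frac1T\sum_tW^{(t)}\,\frac1\ell\sum_{i\in\Delta_t}\xi_i\sum_{|d|\le u}\xi_{i+d}+O(u^2/\ell),$$
where $W^{(t)}$ is the value of $W$ on $\Delta_t\times\Delta_t$. By stationarity and the mean ergodic theorem, the bin averages converge in $L^1$, uniformly in $t$, to one shift-invariant random variable $V_u$. The trace condition shows that the whole expression converges to $V_u$, which does not depend on $W$.

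Letting $u\to\infty$ and using Lemma 4.3 proves the first claim. The second follows by taking expectations in the same decomposition, which requires only summable covariances. ∎

**Lemma 4.7.** *Let $f$ be as in Theorem 2.4, and let $|\theta_i|\le1/(4K^3\sqrt m)$ for $i\le m$. There is a density $p\in\mathcal N_m(f)$ with*
$$\int\min\Big\{p(x),\prod_if(x_i-\theta_i)\Big\}dx\ge c,$$
*where $c>0$ depends only on $K$.*

**Proof.** We may assume all $\theta_i\ge0$. Indeed, the two sign classes can be treated independently and one of them reflected, which at worst squares $c$.

Call an integrable function $k$ *upward* if $\int k=0$ and $\int_x^\infty k\ge0$ for all $x$. Its normalized negative and positive parts are then the laws of some variables $X^-\le X^+$. Two independent couplings of this kind show that
$$\iint\phi(x,y)k_1(x)k_2(y)\,dx\,dy\ge0\tag{4.4}$$
for upward $k_1,k_2$ and super-additive $\phi$, whenever the integral converges absolutely.

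Let $\varsigma(x)$ be the sign of $x-F^{-1}(1/2)$. Put
$$a=1/(4K),\qquad t=a/\sqrt m,\qquad k_0=t\varsigma f,\qquad k_i=f(\cdot-\theta_i)-f .$$
The assumption gives $f\le K\min(F,1-F)$. Therefore
$$0\le\int_x^\infty k_i\le K\theta_if(x)\le t\min(F(x),1-F(x))=\int_x^\infty k_0 .$$
Thus $k_0$, $k_i$ and $k_0-k_i$ are upward.

For $\lambda\in[-a,1]$ and $u\in[0,1]$, define
$$q_{\lambda,u}(x)=2^{-m}\sum_{\omega}\prod_i\big[(1+a\omega_i\varsigma)f+\lambda(1-u)k_i+\lambda uk_0\big](x_i),$$
where the sum is over $\omega\in\{\pm1\}^m$ with $|\sum\omega_i|\le2\sqrt m$. Each factor is a probability density. To see this, check the four extreme values of $(\lambda,u)$, using $1/K-1\le k_i/f\le K-1$.

Let $\phi$ be super-additive and integrable against $f^{\otimes m}$. Differentiating the product gives $\partial_u\int\phi q_{\lambda,u}=\lambda\Xi(\lambda,u)$, where $\Xi$ is the sum of the integrals in which one factor is replaced by $k_0-k_i$. Differentiating $\Xi$ in $\lambda$ replaces a second factor by an upward function, so $\partial_\lambda\Xi\ge0$ by (4.4).

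Put $q_u=aq_{1,u}+q_{-a,u}$. Then
$$\partial_u\int\phi q_u=a\big[\Xi(1,u)-\Xi(-a,u)\big]\ge0,$$
and the one-dimensional marginals of $q_u$ do not depend on $u$.

We next bound $q_1$. Write $\varsigma_i=\varsigma(x_i)$ and $y=t|\sum\varsigma_i|$. Then
$$\frac{q_{\lambda,1}(x)}{\prod f(x_i)}=\prod_i(1+\lambda t\varsigma_i)\ \tilde P\Big(\Big|\sum\omega_i\Big|\le2\sqrt m\Big).$$
Under $\tilde P$ the $\omega_i$ are independent signs with means $a\varsigma_i/(1+\lambda t\varsigma_i)$, which are within $m^{-1/2}$ of $a\varsigma_i$. By Hoeffding's inequality, the ratio is at most $\exp(y-(y-3)_+^2/2)\le e^4$.

Consequently
$$p=f^{\otimes m}+(q_0-q_1)/(2e^4)$$
is a density in $\mathcal N_m(f)$, and $p\ge aq_{1,0}/(2e^4)$. Extending the sum to all $\omega$ shows that $q_{1,0}\le\prod f(x_i-\theta_i)$. Finally, $\int q_{1,0}\ge3/4$ by Chebyshev's inequality. ∎

## 5. Proof of the theorems

**Proof of Theorem 2.1.** Let $X$ have density $p$, and let $h\in\mathcal H$ be nondecreasing. Integration by parts, the Cauchy–Schwarz inequality and Lemma 4.1 give
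$$\big(mEh'(X_1)\big)^2\le\mathcal I(p)\,\mathrm{Var}\sum_ih(X_i)\le m\,\mathcal I(p)\,\mathrm{Var}\,h(X_1).$$
By (4.1), $\mathcal I(p)\ge mI_*$.

For the converse, take $c_m=1$ if $I_*=I$. Assume from now on that $I_*<I$.

*Step 1: the Gaussian limit.* The Gram matrix of $J'$ and $\hat J'-J'$ in $L^2(0,1)$ is
$$G=\begin{pmatrix}I&I_*-I\\I_*-I&I-I_*\end{pmatrix}.$$
It is positive definite, with $G_{12}<0$ and $(G^{-1})_{11}=1/I_*$. Take $w$ and $\rho$ from Lemma 4.4, so that $\mathcal J(\rho)<I_*+\delta$.

For $z\in\mathbb R^2$ and $\eta=(\eta_0,\eta_1,\eta_2)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, define
$$\Lambda(z,\eta)=\big[(Gz)_1(Gz)_2-\eta_0\big]w+\big[(Gz)_1\eta_2+(Gz)_2\eta_1\big]\cdot\nabla w+\eta_1^\top(\nabla^2w)\eta_2 .$$
Let $\eta^*=(G_{12},-\mathbf e_1,-\mathbf e_2)$, where $\mathbf e_1,\mathbf e_2$ is the standard basis. Since $\nabla\gamma=-\gamma Gz$,
$$1-\Lambda(\cdot,\eta^*)=1-\gamma^{-1}\partial_1\partial_2(\gamma w)=\rho/\gamma .$$
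As $w$ has compact support, $\Lambda(\cdot,\eta)$ is continuous in $\eta$ for the uniform norm. We can therefore choose $\chi\in C_c^\infty(\mathbb R^5)$ with $0\le\chi\le1$ and $\chi(\eta^*)=1$ such that
$$\Gamma(z,\eta)=1-\chi(\eta)\Lambda(z,\eta)$$
is bounded below by a positive constant. Put $\Omega(z,\eta)=w(z)\chi(\eta)\ge0$. These functions stay fixed in what follows.

*Step 2: the construction.* Take nonnegative $A,D\in C_c^\infty(0,1)$. They will approximate $J$ and $\hat J-J$ in Step 5. Define
$$\zeta=G^{-1}(A',D')^\top,\qquad\vartheta=(A'D',A\zeta',D\zeta'),$$
and, for $u\in[0,1]^m$,
$$S=m^{-1/2}\sum_i\zeta(u_i),\qquad H=(H_0,H_1,H_2)=m^{-1}\sum_i\vartheta(u_i).$$
Set
$$c_m(u)=1-\frac1m\sum_{i\ne j}\partial_i\partial_jV_{ij}(u),\qquad V_{ij}=A(u_i)D(u_j)\,\Omega(S,H).\tag{5.1}$$
This function is smooth and symmetric. With constant $\Omega$, it would have the familiar Farlie–Gumbel–Morgenstern form.

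*Step 3: positivity.* Consider the operators
$$\mathcal A_i=A'(u_i)+m^{-1/2}(A\zeta')(u_i)\cdot\nabla_z+m^{-1}(A\vartheta')(u_i)\cdot\nabla_\eta ,$$
which have constant coefficients in $(z,\eta)$. Define $\mathcal D_i$ in the same way from $D$. For $i\ne j$, the chain rule gives $\partial_i\partial_jV_{ij}=(\mathcal A_i\mathcal D_j\Omega)(S,H)$. Moreover,
$$\frac1m\sum_{i\ne j}\mathcal A_i\mathcal D_j=\Big(m^{-1/2}\sum_i\mathcal A_i\Big)\Big(m^{-1/2}\sum_j\mathcal D_j\Big)-\frac1m\sum_i\mathcal A_i\mathcal D_i .$$
Up to terms carrying a factor $m^{-1/2}$, the three normalized sums on the right are
$$(GS)_1+H_1\cdot\nabla_z,\qquad(GS)_2+H_2\cdot\nabla_z,\qquad H_0 .$$
Hence
$$c_m=\Gamma(S,H)+m^{-1/2}E_m.\tag{5.2}$$
Here $E_m$ is a fixed polynomial in $m^{-1/2}$ and finitely many averages $m^{-1}\sum k(u_i)$, with $k$ smooth on $[0,1]$. Its coefficients are smooth compactly supported functions of $(S,H)$. Thus $|E_m|\le C$ and $|\partial_iE_m|\le Cm^{-1/2}$ on the whole cube. In particular, $c\le c_m\le C$ for all large $m$.

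*Step 4: marginals and NSD.* The term $\partial_i\partial_jV_{ij}$ integrates to zero in $u_i$, and also in $u_j$. So $c_m$ is a density with uniform marginals.

Let $\phi$ be super-additive and integrable on $(0,1)^m$. Let $\Delta_i^h$ denote the difference operator with step $h$ in coordinate $i$. Since $V_{ij}\ge0$ has compact support in $(u_i,u_j)\in(0,1)^2$,
$$\int\phi\,\partial_i\partial_jV_{ij}=\lim_{h\downarrow0}h^{-2}\int\phi\,\Delta_i^{-h}\Delta_j^{-h}V_{ij}=\lim_{h\downarrow0}h^{-2}\int V_{ij}\,\Delta_i^h\Delta_j^h\phi\ge0 .$$
Therefore $\int\phi c_m\le\int\phi$. Applying $F^{-1}$ to each coordinate shows that $p_m\in\mathcal N_m(f)$.

*Step 5: the information.* Let the $u_i$ be independent and uniform, and put $L_m=m^{-1/2}\sum J'(u_i)$. Since $f=J\circ F$ and $f'/f=J'\circ F$ almost surely,
$$\frac{\mathcal I(p_m)}m=E\,\frac{\big(L_mc_m+m^{-1/2}\sum_iJ(u_i)\partial_ic_m\big)^2}{c_m}.$$
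By (5.2), uniformly in $u$,
$$m^{-1/2}\sum_iJ(u_i)\partial_ic_m=\nabla_z\Gamma(S,H)\cdot\frac1m\sum_i(J\zeta')(u_i)+O(m^{-1/2}).$$
The pair $(L_m,S)$ converges in law to a centred Gaussian vector $(L,Z)$ with the covariance of $(J',\zeta)(u_1)$. By the law of large numbers and integration by parts,
$$H\to\bar\eta=\Big(\int A'D',-\int A'\zeta,-\int D'\zeta\Big),\qquad\frac1m\sum_i(J\zeta')(u_i)\to b=-\int J'\zeta .$$
The variables $L_m^2$ are uniformly integrable, and all other factors, including $1/c_m$, are bounded. Hence
$$\lim_{m\to\infty}\frac{\mathcal I(p_m)}m=E\,\frac{\big(L\,\Gamma(Z,\bar\eta)+b\cdot\nabla_z\Gamma(Z,\bar\eta)\big)^2}{\Gamma(Z,\bar\eta)}.\tag{5.3}$$

The right side is continuous in $\bar\eta$, $b$ and the covariance of $(L,Z)$. Let $A\to J$ and $D\to\hat J-J$ in $H_0^1(0,1)$. This is possible with $A,D\ge0$ because both limits are nonnegative. In the limit, $\bar\eta=\eta^*$, $b=-\mathbf e_1$, $Z$ has density $\gamma$, and $L=(GZ)_1$. So (5.3) tends to
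$$\int\big((Gz)_1\rho/\gamma-\partial_1(\rho/\gamma)\big)^2\gamma^2/\rho=\mathcal J(\rho)<I_*+\delta .$$
Fix $A$ and $D$ for which (5.3) is less than $I_*+\delta$. The theorem then holds for all large $m$. ∎

**Proof of Theorem 2.2.** For nondecreasing $h$, the series defining $\tau(P)$ is at most $\mathrm{Var}\,h(\varepsilon_0)$. So (4.1) gives $\tau(P)\le1/I_*$. The bound $\tau(P_0)\le1/I$ follows from the formula
$$I=\sup_{h\in C_c^\infty}\big(Eh'(\varepsilon_0)\big)^2\big/Eh(\varepsilon_0)^2,$$
which also holds when $I=\infty$ (Huber and Ronchetti, 2009, Theorem 4.2).

Fix $\tau>\tau(P)$. By the properties of $\mathcal R$, it suffices to bound the risk by $\mathcal R(\tau/n)+o(r_n)$. Choose $h\in\mathcal H$ with $Eh'(\varepsilon_0)=1$ and covariance series less than $\tau$. If $h_\nu$ is close to $h(\cdot+\mu)$ in $\|\cdot\|_*$, then the function (4.2) is close to $h$ in total variation. The square root of the covariance series is a seminorm, and Lemma 4.3 bounds it by the total variation. Hence $\tau_{\nu_0}<\tau$ for some fixed $\nu_0$.

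Write $z_j^\nu=y_j^\nu-\beta_j$, and let $\zeta_j^\nu$ be the vector of level-$j$ coefficients of the step function $\bar\xi^\nu$. The wavelets annihilate the constant $c_\nu$. Lemmas 4.5 and 4.3 give, for every unit vector $a$,
$$\sum_jE\|z_j^\nu-\zeta_j^\nu\|^2\le C\nu^2n^{-s_1},\qquad E\langle a,\zeta_j^\nu\rangle^2\le C\nu^2/n.\tag{5.4}$$
Recall that $n^{-s_1}=r_nn^{-c}$.

*The mean and the outer levels.* We have $E(\bar Y-\alpha)^2\le C/n+T^{-1}\sum\omega_t^2$. By (5.4), the low levels contribute at most $C(r_n/\log n+n^{-s_1})$. The high levels contribute at most $C(N\log n)^{-2s}$. All three terms are $o(r_n)$.

*The middle levels.* There are $O(\log\log n)$ of these, and the following bounds are uniform over them and over $g\in B$. Here $b_j^2\le M^2r_n(\log n)^{2s}$ and $r_n/\log n<2^j/n\le r_n\log n$. Thus (5.4) gives
$$E\max_{\nu\le\log n}|\langle\beta_j,z_j^\nu\rangle|+\max_{\nu\in\{1,\nu_0\}}E\big|\|z_j^\nu\|^2-\|\zeta_j^\nu\|^2\big|=O(r_nn^{-c}).\tag{5.5}$$

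Let $\bar\psi_{jk}(i)$ be the mean of $\psi_{jk}$ on the cell of $i$. Then $n2^{-j}\|\zeta_j^\nu\|^2=Q_W(\xi^\nu)$, where
$$W_{ii'}=2^{-j}\sum_k\bar\psi_{jk}(i)\bar\psi_{jk}(i').$$
These entries are bounded, each row has $O(n2^{-j})$ nonzero entries, and $n^{-1}\operatorname{tr}W=1+O(2^j/T)$. Since $N\log n=o(T)$, the matrices $W$ are admissible along every sequence of middle levels.

The quadratic form
$$Q_{W'}(x)=\frac1{2n}\sum_{t<T}\Big(\sum_{i\in\Delta_{t+1}}x_i-\sum_{i\in\Delta_t}x_i\Big)^2$$
is also admissible. Lemma 4.5, together with $|g_{t+1}-g_t|\le\omega_t+\omega_{t+1}$ and $Tn^{-s_1}\to0$, shows that $E|n\hat v-Q_{W'}(\xi^1)|\to0$. By Lemma 4.6 and (5.5), for large $n$,
$$E\|z_j^{\nu_0}\|^2\le2^j\tau/n,\qquad E\big|\|y_j^1\|^2-2^j\hat v-b_j^2\big|\le\delta_n2^j/n,\tag{5.6}$$
where $\delta_n\to0$.

The statistic $\hat b_j^2$ is the projection of $\|y_j^1\|^2-2^j\hat v$ onto $[0,M^22^{-2js}]$, and this interval contains $b_j^2$. Summing over the middle levels,
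$$\sum_jE|\hat b_j^2-b_j^2|\le\sum_j\min(\delta_n2^j/n,\ M^22^{-2js})=o(r_n).\tag{5.7}$$

Finally, $\hat\beta_j=\hat\lambda y_j^{\hat\nu}$, where $(\hat\lambda,\hat\nu)$ minimizes $\lambda^2\|y_j^\nu\|^2-2\lambda\hat b_j^2$ over $\lambda\in[0,1]$ and $\nu\le\log n$. Expanding the loss gives, for every $\lambda\in[0,1]$,
$$\|\hat\beta_j-\beta_j\|^2\le\|\lambda y_j^{\nu_0}-\beta_j\|^2+2|\hat b_j^2-b_j^2|+4\max_{\nu\le\log n}|\langle\beta_j,z_j^\nu\rangle| .$$
Take $\lambda=b_j^2/(b_j^2+2^j\tau/n)$. By (5.5) and (5.6), the expectation of the first term is at most the $j$th term of (2.1) with $v=\tau/n$, plus $O(r_nn^{-c})$. Summing and using (5.5) and (5.7) completes the proof. ∎

**Proof of Theorem 2.3.** The upper bounds follow from Theorem 2.2.

For the lower bounds, fix $\delta\in(0,1/2)$ and one density $p_m$ from Theorem 2.1. Put $\iota=\mathcal I(p_m)/m\le I_*+\delta$. Concatenate independent blocks with law $p_m$, and shift the sequence by an independent uniform element of $\{0,\dots,m-1\}$. The resulting law $P$ is stationary, and its covariances vanish at lags $d\ge m$. It is a mixture of NSD laws with marginals $f$, so $P\in\mathcal S(f)$. For $P_0$, use instead $m=1$, $p_1=f$ and $\iota=I$. We show in both cases that
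$$\liminf_nR_n(P)/\mathcal R(1/(n\iota))\ge(1-2\delta)/(1+3\delta).\tag{5.8}$$

Reveal the shift, and complete the two end blocks with further observations of the periodic function $g$. This cannot increase the minimax risk. The Fisher information matrix $\mathbf I$ of $p_m$ is finite, because $c_m$ is smooth and positive, and $\mathbf 1^\top\mathbf I\mathbf 1=m\iota$.

The information for one coefficient $\beta_{jk}$ is the sum of $a^\top\mathbf Ia$ over the blocks, where $a$ lists the values $\psi_{jk}(i/n)$ in a block. There are $O(n2^{-j})$ nonzero vectors $a$. Their entries are $O(2^{j/2})$ and vary by $O(2^{3j/2}/n)$ within a block. For $2^j\asymp N$, the information is therefore $n\iota(1+o(1))$, uniformly in $k$ and $g$.

Put $v=1/(n\iota)$, and choose $(b_j)$ attaining at least $(1-\delta)\mathcal R(v)$ in (2.1). For a large constant $L$, the levels with $|j-\log_2N|>L$ contribute at most $\delta\mathcal R(v)$. On the other levels put $\beta_{jk}=2^{-j/2}b_jX_{jk}$, and set all remaining coefficients to zero. Here the $X_{jk}$ are independent with a fixed smooth compactly supported density, second moment $1-\delta$, and Fisher information at most $1+3\delta$. A rescaled smooth truncation of the normal density has these properties.

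The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for a scalar parameter below by the inverse of the sum of the prior information and the mean sample information. Applied conditionally on the other coefficients, it gives, for $b_j>0$,
$$E(\tilde\beta_{jk}-\beta_{jk})^2\ge\big[(1+o(1))/v+(1+3\delta)2^j/b_j^2\big]^{-1}.$$
For large $n$, the total Bayes risk is thus at least $(1-2\delta)\mathcal R(v)/(1+3\delta)$.

With prior probability tending to one, $\|\beta_j\|\le b_j$ on all the retained levels, so that $g\in B$. We may project any estimator onto the smallest box containing the support of the prior. This does not increase its loss, which is then at most $Cr_n$. The event $g\notin B$ therefore contributes $o(r_n)$ to the Bayes risk. This proves (5.8). Letting $\delta\to0$ gives (2.3) and the formula for $R_n(P_0)$.

If $f$ is log-concave, then $I_*=I$, so $\limsup R_n(P)/R_n(P_0)\le1$ for every $P$. Otherwise $\kappa=I/I_*>1$, and it remains to check that
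$$\liminf_{v\to0}\mathcal R(\kappa v)/\mathcal R(v)>1.$$
As above, a bounded number of levels, on which $2^jv\asymp\mathcal R(v)$, carry half the sum for any near-maximizer of (2.1). One of them contributes at least $c\mathcal R(v)$, and so has $b_j^2\ge c'2^jv$. Replacing $v$ by $\kappa v$ multiplies this term by at least $\kappa(c'+1)/(c'+\kappa)>1$ and decreases no other term. ∎

**Proof of Theorem 2.4.** Choose $j$ with $2^j\asymp N$. Choose a set $\mathcal K$ of at least $c2^j$ indices for which the $\psi_{jk}$ are supported in disjoint intervals of length $O(2^{-j})$. For $\omega\in\{0,1\}^{\mathcal K}$, let
$$g_\omega=c_0n^{-1/2}\sum_{k\in\mathcal K}\omega_k\psi_{jk}.$$
Each interval contains $m\asymp n2^{-j}$ design points, at which $\theta_i=c_0n^{-1/2}\psi_{jk}(i/n)$ satisfies $|\theta_i|\le Cc_0/\sqrt m$. For small $c_0$, all $g_\omega$ lie in $B$ and Lemma 4.7 applies on each interval.

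On interval $k$, give the noise the density from Lemma 4.7 if $\omega_k=0$, and the density $f^{\otimes m}$ if $\omega_k=1$. Take these groups and all remaining errors to be independent. Every resulting noise law lies in $\mathcal N_n(f)$.

Changing one $\omega_k$ changes the law of the data only on interval $k$, where the two densities have overlap at least $c$. The two-point bound for each coefficient, summed over $k$ as in Assouad's lemma, gives an average risk over $\omega$ of at least
$$|\mathcal K|\,\frac{c_0^2}{8n}\,c\ \ge\ c'r_n .$$
This proves the theorem. ∎
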